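# Sample complexity of smooth anonymous fixed-time consensus under unknown directed topologies: A potential-theoretic approach

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many samples $N$ double integrators need in order to agree at a pre-assigned time when their directed, unweighted topology is unknown. The algorithms considered are deterministic, anonymous and differentiable, and their sampling instants are chosen off-line. Memory, messages and gains are unrestricted. For any fixed $\varepsilon\in(0,1/2]$, the least number of samples that reduces the disagreement by the factor $\varepsilon$ on every fixed topology with a directed spanning tree is $N^{(7/12+o(1))N}$. For strongly connected topologies it is $N^{(1/3+o(1))N}$. In both cases exact consensus takes $2^{\Theta(N^2)}$ samples. The motion-planning algorithm of Liu, Zhao, Ren and Chen has exponent $1$ in place of $7/12$, and changing only its last step attains all three bounds. If topologies with spanning trees switch with an arbitrary period, the exponent $1$ is optimal within the same class of algorithms.

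## 1. Introduction

Vehicle formations, robot teams and sensor networks often have to agree on a common state by a deadline. Consensus under directed topologies was first studied asymptotically [2], and algorithms with a pre-assigned settling time are now available [1,3,4]. How the resources needed to meet a deadline grow with the network is much less understood; see the review [5].

Liu, Zhao, Ren and Chen [1] used motion planning to solve the fixed-time consensus problem for double integrators. Their algorithm is linear, uses only sampled relative states, and needs neither agent labels nor knowledge of the graph. However, it takes infinitely many samples before the deadline. This raises the question of how many samples an algorithm of this kind really needs.

Earlier bounds fall into two groups. The first assumes spectral information. On a known graph, linear iterations can terminate in finitely many steps [6]. If the nonzero Laplacian eigenvalues are only known to lie in a real interval, Chebyshev filters give the optimal square-root acceleration [7,8]. The second group is stated in terms of $N$. On graphs with spanning trees, equal-neighbor averaging, which underlies [1], takes $O(N^{N+1}\log(1/\varepsilon))$ steps and can require $\Omega(2^{N/3}\log(1/\varepsilon))$ [9]. That lower bound concerns one algorithm. For all smooth memoryless averaging rules, Olshevsky and Tsitsiklis [10] proved an $\Omega(N^2\log(1/\varepsilon))$ bound and asked about the effect of memory. Without smoothness, $\Theta(N\log(1/\varepsilon))$ steps are optimal under switching graphs with spanning trees [11]. We know of no earlier matching bounds for smooth algorithms with memory on unknown directed graphs.

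This paper gives such bounds for the anonymous differentiable algorithms of Definition 1. It contributes in three respects.

Firstly, the optimal exponents $7/12$ and $1/3$ are found for fixed topologies, and exact consensus is shown to take $2^{\Theta(N^2)}$ samples. The lower bounds allow agents to read the entire memories of their neighbors. The upper bounds use only relative measurements and two running sums.

Secondly, the Dmitriev–Dynkin sector [12] is refined for unweighted graphs. Existing localization results treat arbitrary weights [13,14]. Here the sector narrows as the eigenvalue approaches zero. Roughly, a group of agents needs $sN$ members to hold its value for $N^{sN}$ steps. A mode that slow can therefore rotate among at most $q=\lfloor 1/s\rfloor$ groups, and it obeys the sector bound for matrices of order $q$. Each sector permits a different acceleration, and summing over the scales gives $7/12$.

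Thirdly, when graphs with spanning trees switch with an arbitrary period, the algorithm of [1] is shown to have the optimal exponent, and its infinite sampling sequence cannot be avoided.

Section 2 collects the preliminaries. Sections 3 and 4 treat fixed and switching topologies. Section 5 gives an example, and Section 6 concludes.

## 2. Preliminaries

Graphs are directed and unweighted, have $N$ nodes, and have no loops or multiple edges. Let $\mathcal N_i$ be the set of agents from which $i$ receives information. We draw an *arrow* $i\to j$ when $j\in\mathcal N_i$, so arrows run against the information flow. A graph has a directed spanning tree, or is *rooted*, if some node can be reached along arrows from every node. It is *$d$-regular* if $|\mathcal N_i|=d$ for all $i$. Define
$$(\mathcal Ly)_i=\sum_{j\in\mathcal N_i}(y_i-y_j),\qquad W=\operatorname{diag}(|\mathcal N_i|+1)^{-1}\mathcal L,\qquad P=I-W .$$
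The matrix $P$ is stochastic, and its positive entries are at least $1/N$. The eigenvalues of $W$ satisfy $|\lambda-1|\le1$. For a rooted graph, zero is a simple eigenvalue of $W$, and its spectral projection has the form $\mathbf 1\xi^T$ [2].

For $y\in\mathbb C^N$, let $\operatorname{osc}y=\max_{i,j}|y_i-y_j|$. Put
$$\theta_1=0,\qquad \theta_q=\frac\pi2-\frac\pi q\quad(q\ge2),\qquad \alpha_q=\frac{\pi}{2\pi-2\theta_q}.$$
Thus $\alpha_1=1/2$, and $\alpha_q=q/(q+2)$ for $q\ge2$. The sums $\kappa_\ell=\sum_{q\ge\ell}\alpha_q/(q(q+1))$ telescope:
$$\kappa_\ell=\frac1{\ell+1}\quad(\ell\ge2),\qquad \kappa_1=\frac14+\frac13=\frac7{12}.\tag{1}$$

**Lemma 1.** Let $S$ have $q$ elements, and let $\partial\notin S$. Define the $q\times q$ matrix $Z(r)$ by
$$(Z(r)y)_a=\sum_{b\in S\cup\{\partial\},\,b\ne a}r_{ab}(y_a-y_b),\qquad y_\partial=0 .$$

(a) (Matrix-tree theorem [15].) Each coefficient of $\det(zI+Z(r))$ is a polynomial in the $r_{ab}$ of degree at most $q$ with nonnegative coefficients.

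(b) (Dmitriev–Dynkin [12].) If all $r_{ab}\ge0$, every nonzero eigenvalue of $Z(r)$ satisfies $|\arg\lambda|\le\theta_q$.

We also use the following standard facts of potential theory [16].

* A positive harmonic function $g$ on $|z|<R$ satisfies Harnack's inequality. In particular, $|\nabla g(0)|\le2g(0)/R$. On a half-plane, $|\nabla g|/g$ is at most the reciprocal of the distance to the boundary.
* In a circular sector with vertex $0$, radius $R$ and opening $\pi/\alpha$, the harmonic measure of the arc at $z$ is at most $(4/\pi)(|z|/R)^\alpha$.
* If $\deg p\le K$ and $A\ge1$, then $\max_{|z|=Ar}|p|\le A^K\max_{|z|=r}|p|$.

## 3. Sample complexity under a directed fixed topology

Consider the agents
$$\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad x_i,v_i,u_i\in\mathbb R^n,\quad i=1,\dots,N,$$
and a pre-assigned time $T_s>0$. Their disagreement is
$$D(t)=\max_{i,j}\big(\|x_i(t)-x_j(t)\|+T_s\|v_i(t)-v_j(t)\|\big).$$

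**Definition 1 (admissible algorithm).** A $K$-sample algorithm uses instants $0=t_0<\dots<t_K=T_s$. The state $s_i(k)$ consists of $x_i(t_k)$, $v_i(t_k)$ and a memory of any finite dimension, which is initially zero. At $t_k$, $k<K$, each agent reads the states of its neighbors, updates its memory, and chooses its input on $[t_k,t_{k+1})$. Hence
$$s_i(k+1)=f_{k,|\mathcal N_i|}\big(s_i(k);(s_j(k))_{j\in\mathcal N_i}\big).$$
The instants and the maps may depend on $N$, $T_s$ and the required accuracy, but not on the graph. The algorithm is *admissible* if

1. the maps $f_{k,d}$ are common to all agents and symmetric in the $d$ neighbor states;
2. the maps $f_{k,d}$ are differentiable;
3. when all agents start at rest at one point, they are at that point at time $T_s$.

It has *accuracy* $\varepsilon$ if $D(T_s)\le\varepsilon D(0)$ for all initial states. Accuracy $0$, followed by $u_i=0$, is fixed-time consensus.

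Let $K_1(N,\varepsilon)$ be the least $K$ for which one admissible algorithm has accuracy $\varepsilon$ on all rooted graphs. Define $K_2(N,\varepsilon)$ in the same way for strongly connected graphs.

Let $e_i^x(k)=\frac1{|\mathcal N_i|+1}\sum_{j\in\mathcal N_i}(x_i(t_k)-x_j(t_k))$, and define $e_i^v(k)$ likewise. On $[t_k,t_{k+1})$, the input of [1] is
$$u_i(t)=-\frac{6(t_{k+1}+t_k-2t)}{(t_{k+1}-t_k)^3}\,e_i^x(k)-\frac{2(2t_{k+1}+t_k-3t)}{(t_{k+1}-t_k)^2}\,e_i^v(k).\tag{2}$$
Put $\hat x_i=x_i-tv_i$. Integration shows that (2) subtracts $e_i^x(k)-t_ke_i^v(k)$ from $\hat x_i$ and $e_i^v(k)$ from $v_i$. Each step therefore multiplies both $\hat x$ and $v$ by $P$.

Given a real polynomial $p$ with $p(0)=1$ and $\deg p\le K$, define $\chi_0,\dots,\chi_{K-1}$ by
$$(1-\lambda)^{K-1}-p(\lambda)=\lambda\sum_{k=0}^{K-1}\chi_k(1-\lambda)^k .$$
The proposed algorithm runs (2), but on the last interval it replaces $e_i^x(K-1)$ and $e_i^v(K-1)$ by
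$$\sum_{k=0}^{K-1}\chi_k\big[e_i^x(k)+(t_{K-1}-t_k)e_i^v(k)\big]\qquad\text{and}\qquad\sum_{k=0}^{K-1}\chi_ke_i^v(k).\tag{3}$$
This algorithm is linear and admissible. It multiplies the initial values of $\hat x$ and $v$ by $P^{K-1}-W\sum_k\chi_kP^k=p(W)$. Hence $x(T_s)=p(W)(x(0)+T_sv(0))$ and $v(T_s)=p(W)v(0)$. Projecting on unit vectors of $\mathbb R^n$ shows that it has accuracy $\varepsilon$ whenever
$$\operatorname{osc}(p(W)y)\le\tfrac\varepsilon2\operatorname{osc}y\qquad\text{for all }y\in\mathbb R^N.\tag{4}$$

Four lemmas precede the main theorem. The first locates the small eigenvalues. Its proof uses the state elimination of [17] and the entrywise error analysis associated with it [18]. Put
$$\rho_q=10^{-N}N^{-N/q}.$$

**Lemma 2.** Fix $q\ge1$ and $\gamma>0$. For all sufficiently large $N$ and every graph, each nonzero eigenvalue $\lambda$ of $W$ has the following properties.

(a) $|\lambda|\ge\rho_1$, and $|\lambda|\ge\rho_2$ if the graph is strongly connected.

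(b) If $|\lambda|\le\rho_{q+1}$, then $|\arg\lambda|\le\theta_q+\gamma$.

**Proof:** The product of the nonzero eigenvalues is a sum of principal minors of $W$. It is thus a nonzero rational number whose denominator divides $\prod_i(|\mathcal N_i|+1)\le N^N$. All eigenvalues have modulus at most $2$, so $|\lambda|\ge(2N)^{-N}\ge\rho_1$.

Now let $|\lambda|\le\rho_{q+1}$. The number $\lambda$ is an eigenvalue of the diagonal block of some strongly connected component $U$. Merge all nodes outside $U$ into an absorbing node $\partial$. An eigenvector $y$ of the block, with $y_\partial=0$, satisfies
$$\sum_{b\in S\cup\{\partial\},\,b\ne a}w_{ab}(y_a-y_b)=\lambda m_ay_a,\qquad a\in S,\tag{5}$$
where initially $S=U$, $w_{ab}=P_{ab}$ and $m_a=1$.

For $c\in S$, put $e_c=\sum_{b\ne c}w_{cb}$ and $\Delta=e_c-\lambda m_c$. If $\Delta\ne0$, then $y_c=\sum_{b\ne c}w_{cb}y_b/\Delta$. Substitution gives a system (5) on $S\setminus\{c\}$ with
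$$w'_{ab}=w_{ab}+\frac{w_{ac}w_{cb}}\Delta,\qquad m'_a=m_a+\frac{w_{ac}m_c}\Delta,\tag{6}$$
and the restriction of $y$ is still nonzero.

Let bars denote the quantities produced by (6) with $\lambda=0$. Then $\bar w_{ab}$ is the probability that the walk with transition matrix $P$, started at $a$, is at $b$ on its first visit to $S\cup\{\partial\}$ after time zero. While $|S|>q$, eliminate a node $c$ with the largest $\bar e_c$. Since $\bar w_{ac}\le\bar e_a\le\bar e_c$, each step at most doubles $\max_a\bar m_a$. Hence $1\le\bar m_a\le2^N$.

Firstly, we show that every eliminated node satisfies
$$\bar e_c\ge\tfrac12N^{-N/(q+1)}.\tag{7}$$
For $a\in S$, let $U_a$ consist of the nodes of $U$ from which the first visit to $S\cup\{\partial\}$, time zero included, is at $a$ with probability greater than $1/2$. These sets are disjoint, and $U_a\cap S=\{a\}$. Hence $|U_a|\le N/(q+1)$ for some $a$.

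A shortest path in $U$ from $a$ to $U\setminus U_a$ has at most $|U_a|$ arrows, and its interior avoids $S$. The walk follows it with probability at least $N^{-|U_a|}$. From its endpoint, the first visit to $S\cup\{\partial\}$ is different from $a$ with probability at least $1/2$. So $\bar e_c\ge\bar e_a\ge N^{-|U_a|}/2$, which proves (7).

Secondly, we compare the two recursions. By (7), $|\lambda|\bar m_c/\bar e_c\le\nu:=2\cdot5^{-N}$. Suppose that all $w_{ab}$ and $m_a$ differ from their barred values by relative errors at most $\tau\le1/20$. Then $|\Delta-\bar e_c|\le(\tau+2\nu)\bar e_c$, so $\Delta\ne0$. All barred terms in (6) are nonnegative. The new relative errors are therefore at most
$$\frac{(1+\tau)^2}{1-\tau-2\nu}-1\le4\tau+3\nu .$$
By induction, they never exceed $4^N\nu=o(1)$.

Finally, when $|S|\le q$, (5) says that $\lambda$ is an eigenvalue of $Z(r)$, where $r_{ab}=w_{ab}/m_a=(1+o(1))\bar r_{ab}$ and $\bar r_{ab}\ge0$. Write $\det(zI+Z(r))=\sum_k\pi_k(r)z^k$, and let $\mu_j$ be the eigenvalues of $Z(\bar r)$. Lemma 1(a) gives
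$$\prod_j|\mu_j-\lambda|=\Big|\sum_k\big(\pi_k(\bar r)-\pi_k(r)\big)(-\lambda)^k\Big|\le o(1)\sum_k\pi_k(\bar r)|\lambda|^k\le o(1)\prod_j(|\mu_j|+|\lambda|).$$
There are at most $q$ factors, so $\mu_j=(1+o(1))\lambda$ for some $j$. All estimates are uniform in the graph, and Lemma 1(b) gives (b).

If the graph is strongly connected and $q=1$, all $w_{a\partial}$ vanish. The last equation is then $0=\lambda m_ay_a$, which is impossible. This completes (a). ∎

The next lemma extends the linearization argument of [10] to algorithms with memory. It allows switching, for use in Section 4.

**Lemma 3.** For each admissible $K$-sample algorithm and each $d$, there are real numbers $c_S$, $S\subseteq\{0,\dots,K-1\}$, with $c_\emptyset=1$ and the following property. If the algorithm has accuracy $\varepsilon$ on a sequence of $d$-regular graphs with Laplacians $\mathcal L_0,\dots,\mathcal L_{K-1}$, then
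$$J=\sum_Sc_S\prod_{k\in S}\mathcal L_k\quad\text{satisfies}\quad\operatorname{osc}(Jy)\le\varepsilon\operatorname{osc}y\quad(y\in\mathbb C^N),\tag{8}$$
where later factors stand on the left. In particular, let $p(\lambda)=\sum_Sc_S\lambda^{|S|}$. Accuracy $\varepsilon$ on a fixed $d$-regular graph implies $|p(\lambda)|\le\varepsilon$ at each nonzero eigenvalue of its Laplacian.

**Proof:** Fix a unit vector $e\in\mathbb R^n$. Start from $x_i(0)=y_ie$ and $v_i(0)=0$, and put $\Psi(y)=(e^Tx_i(T_s))_i$. For $y=0$, all agents follow one trajectory, which is the same for all $d$-regular sequences. Along it, let $A_k$ be the derivative of $f_{k,d}$ in the agent's own state. By symmetry, the derivatives in the neighbor states all equal one matrix $B_k$. Step $k$ has the Jacobian
$$I\otimes(A_k+dB_k)-\mathcal L_k\otimes B_k .$$
By the chain rule, $J=\Psi'(0)$ has the stated form. Condition 3 gives $\Psi(0)=0$ and $J\mathbf 1=\mathbf 1$, so $c_\emptyset=1$.

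Dividing $\operatorname{osc}\Psi(ty)\le\varepsilon t\operatorname{osc}y$ by $t\downarrow0$ proves (8) for real $y$. The complex case follows from $\operatorname{osc}y=\max_\phi\operatorname{osc}\operatorname{Re}(e^{\mathrm i\phi}y)$. The last claim holds because an eigenvector for $\lambda\ne0$ is not constant. ∎

There are only finitely many graphs, so a polynomial might cancel their slow eigenvalues one at a time. The next lemma shows that the boundary rays of the sectors in Lemma 2 are lined with a very large number of eigenvalues. The binary encoding by the matrix $B$ is adapted from Abrams, Landau, Pommersheim and Srivastava [19], who counted eigenvalues of integer matrices without prescribing their location.

**Lemma 4.** Fix $q\ge1$ and $0<\beta<1/(2q)$. Put $h=\lfloor\beta N/20\rfloor$ and $d=h+2$. For all sufficiently large $N$ and every $z$ with
$$\arg z=\theta_q,\qquad N^{-(1/q-\beta)N}\le|z|\le N^{-\beta N},\tag{9}$$
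the disc $|\lambda-z|<N^{-6}|z|$ contains $2^{h^2}$ distinct numbers, each a Laplacian eigenvalue of a $d$-regular graph on $N$ nodes. These graphs are rooted if $q=1$ and strongly connected if $q\ge2$.

**Proof:** Firstly, we construct the graphs. Let $m=\lceil(1/q-\beta/2)N\rceil$. Choose digits $a_1,\dots,a_{m-1}\in\{0,\dots,d-1\}$ and a matrix $B\in\{0,1\}^{h\times h}$. An acyclic graph $\Gamma$ on $m+4h$ nodes is made of three parts.

* A chain $c_1\to\dots\to c_m$.
* Two lines $l_h\to\dots\to l_1$ and $l'_h\to\dots\to l'_1$, with arrows $c_m\to l_h$ and $c_m\to l'_h$.
* A ladder of $h$ rungs with two nodes each. The node $c_m$ points to both nodes of rung $1$. For $i<h$, each node of rung $i$ points to both nodes of rung $i+1$. For all $i,j$, each node of rung $i$ points to $l_j$ if $B_{ij}=1$, and to $l'_j$ otherwise.

Put $a(c_k)=a_k$ for $k<m$, $a(l_1)=1$, and $a(v)=0$ at all other nodes.

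Take copies $\Gamma_0,\dots,\Gamma_{q-1}$ of $\Gamma$ and further sets $H_0,\dots,H_{q-1}$, called hubs, of at least $d$ nodes each. Order each hub cyclically. A node of $H_g$ points to the next $d-1$ nodes of $H_g$ and to the node $c_1$ of $\Gamma_g$. A node $v\in\Gamma_g$ also points to $a(v)$ nodes of $H_{g+1}$, and to as many nodes of $H_g$ as are needed to give it $d$ arrows.

For $q\ge2$, set $H_q=H_0$ and $\omega=e^{-2\pi\mathrm i/q}$. For $q=1$, let $H_1$ be an additional complete graph on $d+1$ nodes, and set $\omega=0$. In both cases $\arg(1-\omega)=\theta_q$.

At most $q(m+6h+5)\le N$ nodes are needed, and we enlarge $H_0$ to reach exactly $N$. Each hub is strongly connected. The hub $H_g$ reaches all of $\Gamma_g$, and hence $H_{g+1}$. Every node of $\Gamma_g$ reaches $H_g$. This gives the claimed connectivity.

Secondly, we derive an eigenvalue equation. Let $\pi$ range over the paths in $\Gamma$ that start at $c_1$, and let $|\pi|\ge1$ be the number of nodes of $\pi$. Put
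$$R(\zeta)=\sum_\pi\zeta^{-|\pi|},$$
$$S(\zeta)=\sum_\pi a(\operatorname{end}\pi)\,\zeta^{-|\pi|}=\sum_{k<m}a_k\zeta^{-k}+\zeta^{-m}\Big(\zeta^{-h}+\sum_{i,j}B_{ij}2^i\zeta^{-i-j}\Big).$$
The function $R$ does not depend on the digits. It does not depend on $B$ either, because the two lines are isomorphic.

Let $\zeta=d-\lambda$. We seek an eigenvector equal to $\omega^g$ on $H_g$ and to $\omega^g(1+\varphi(v))$ at $v\in\Gamma_g$, where $\omega^0=1$. The equations on $\Gamma_g$ read
$$\zeta\varphi(v)=\lambda-(1-\omega)a(v)+\sum_{v\to w\in\Gamma}\varphi(w).$$
Since $\Gamma$ is acyclic, they determine $\varphi$ and give $\varphi(c_1)=\lambda R(\zeta)-(1-\omega)S(\zeta)$. The equations on $H_0,\dots,H_{q-1}$ read $\varphi(c_1)=-\lambda$. Hence $\lambda$ is an eigenvalue whenever
$$\lambda=F(\lambda):=\frac{(1-\omega)S(d-\lambda)}{1+R(d-\lambda)}.\tag{10}$$

We have $0<R(d)\le1/(d-1)+Nd^{-m}\le1$, so $z(1+R(d))/(1-\omega)$ lies in $(0,1)$. Let $a_1,\dots,a_{m-1}$ be its first digits in base $d$. The bracket in $S(d)$ lies in $[0,1]$. Thus $|F(0)-z|\le2d^{1-m}$ for every $B$.

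Both $R$ and $S$ are polynomials in $1/\zeta$ of degree at most $N$ with nonnegative coefficients. Therefore $F(\lambda)=F(0)(1+O(N|z|))$ for $|\lambda|\le2|z|$. Since $d^{1-m}=N^{-(1/q-\beta/2+o(1))N}$, (9) gives
$$|F(\lambda)-z|\le2d^{1-m}+O(N|z|^2)<N^{-6}|z|$$
for these $\lambda$. By Rouché's theorem, (10) has a root $\lambda_B$ with $|\lambda_B-z|<N^{-6}|z|$.

Finally, suppose that $\lambda_B=\lambda_{B'}=\lambda$ with $B\ne B'$. Then (10) gives
$$\sum_{i,j}(B_{ij}-B'_{ij})\,2^i(d-\lambda)^{2h-i-j}=0 .$$
By uniqueness of binary expansions on each diagonal $i+j=\text{const}$, the left side is a nonzero integer polynomial in $\lambda$. The moduli of its coefficients sum to at most $h^22^h(d+1)^{2h}\le N^{3h}<1/|\lambda|$. Its lowest nonzero term therefore exceeds all the other terms together in modulus, a contradiction. ∎

The last lemma passes from a bound at finitely many points to a bound at a nearby point.

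**Lemma 5.** There is an absolute constant $C$ such that the following holds for all sufficiently large $N$. Let $f$ be a polynomial with $\ln|f|\le M$ on $|w|\le1$, where $M>0$. For $j=1,\dots,N^3$, let $w_j$ satisfy $|w_j-jN^{-4}|\le N^{-4}/4$ and $|f(w_j)|\le1$, and let its distance from every zero of $f$ be at least $e^{-N^3}$. Then $\ln|f(0)|\le CM/\ln N$.

**Proof:** We may assume $f(0)\ne0$. Dividing $f$ by the Blaschke product of its zeros $b$ in the open unit disc gives
$$M-\ln|f(w)|=V_0(w)+\sum_bV_b(w),\qquad V_b(w)=\ln\Big|\frac{1-\bar bw}{w-b}\Big|,$$
where $V_0$ is nonnegative and harmonic. We claim that every term $V$ satisfies
$$N^{-3}\sum_jV(w_j)\le(1+C/\ln N)\,V(0).\tag{11}$$
Note that $|w_j|\le2/N$. For $V_0$, and for $V_b$ with $|b|\ge N^{-1/2}$, (11) follows from Harnack's inequality on $|w|<N^{-1/2}$.

For $|b|<N^{-1/2}$ we have $V_b(0)=\ln(1/|b|)\ge\frac12\ln N$ and $V_b(w)\le\ln(2/|w-b|)$. It suffices to bound the mean of $\ln(1/|w_j-b|)$ by $V_b(0)+O(1)$. If $|b|\ge4/N$, this follows from $|w_j-b|\ge|b|/2$.

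If $|b|<4/N$, order the points by their distance from $b$. The first distance is at least $e^{-N^3}$. The $(k+1)$st is at least $kN^{-4}/4$, since the real parts of any $k+1$ of the points span at least $kN^{-4}/2$. The mean is thus at most
$$1+N^{-3}\sum_{k=1}^{N^3}\ln(4N^4/k)\le\ln N+O(1)\le V_b(0)+O(1).$$

Summing (11) over all terms gives $M\le(1+C/\ln N)(M-\ln|f(0)|)$, which implies the lemma. ∎

The main result can now be stated.

**Theorem 1.** Let $\ell\in\{1,2\}$, and recall that $\kappa_1=7/12$ and $\kappa_2=1/3$. For every $\eta>0$ there are $c>0$ and $N_0$ such that, for all $N\ge N_0$ and $0\le\varepsilon\le1/2$,
$$\min\Big\{N^{(\kappa_\ell-\eta)N}\ln\frac1\varepsilon,\ 2^{cN^2}\Big\}\le K_\ell(N,\varepsilon)\le\min\Big\{N^{(\kappa_\ell+\eta)N}\ln\frac1\varepsilon,\ 2^{N^2}\Big\},$$
where $\ln(1/0)=\infty$. In particular, $K_\ell(N,0)=2^{\Theta(N^2)}$. The upper bound is achieved by (2)–(3), with any choice of sampling instants.

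**Proof:** Fix a large integer $Q$, depending only on $\eta$. All asymptotic estimates below are uniform in $\varepsilon$ and in the algorithm.

*Firstly, we prove the lower bound.* Put $\beta=1/(4(Q+1))$, and take $h$ and $d$ from Lemma 4. They are the same for all $q\le Q$. Consider an admissible algorithm with accuracy $\varepsilon>0$ and $K<2^{h^2}$ samples. Let $p$ be its polynomial from Lemma 3, and put
$$u(z)=\ln|p(z)/\varepsilon|,\qquad M(r)=\max_{|z|\le r}u(z)\ge u(0)=\ln(1/\varepsilon)>0 .$$
Then $u\le0$ at all eigenvalues supplied by Lemma 4 for $\ell\le q\le Q$.

These eigenvalues are well separated. If $\lambda\ne\lambda'$ are eigenvalues of Laplacians $\mathcal L$ and $\mathcal L'$, then $\lambda-\lambda'$ is an eigenvalue of the integer matrix $\mathcal L\otimes I-I\otimes\mathcal L'$. The eigenvalues of that matrix have modulus at most $4N$, and the product of the nonzero ones is a nonzero integer. Hence
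$$|\lambda-\lambda'|\ge(4N)^{-N^2}>2e^{-N^3}.$$
Since $p$ has fewer than $2^{h^2}$ zeros, each disc of Lemma 4 contains one of these eigenvalues at distance at least $e^{-N^3}$ from all zeros of $p$.

Suppose that $z$ and $2z$ satisfy (9). For $j=1,\dots,N^3$, choose such an eigenvalue in the disc around $z(1+jN^{-4})$, and write it as $z(1+w_j)$. As $|z|\le1$, Lemma 5 applies to $f(w)=p(z(1+w))/\varepsilon$. Since $p$ is real, it gives
$$u(\bar z)=u(z)\le CM(2|z|)/\ln N.\tag{12}$$

Put $A=\sqrt{\ln N}$ and $r_q=N^{-(1/q-2\beta)N}$, so that $r_{Q+1}=N^{-2\beta N}$. Let $\ell\le q\le Q$ and $r_q\le r\le r_{q+1}$. Cut the annulus $r/N<|z|<Ar$ along the rays $\arg z=\pm\theta_q$. The bound (12) holds on the cuts. Each piece has opening at most $\pi/\alpha_q$. Let $\varpi$ be the harmonic measure of its outer arc in the corresponding full sector of radius $Ar$. The maximum principle gives, on that piece,
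$$u(z)\le M(2Ar)\Big[\frac C{\ln N}+\frac{\ln(Ar/|z|)}{\ln(AN)}+\varpi(z)\Big].$$
Indeed, the three nonnegative harmonic terms control the cuts, the inner arc and the outer arc, respectively.

On $|z|=r$, the first two terms are $o(1/A)$ and the third is at most $(4/\pi)A^{-\alpha_q}$. Since $\alpha_q<1$,
$$M(2Ar)\ge\tfrac12A^{\alpha_q}M(r).\tag{13}$$
Starting from $r_q$, apply (13) $\lfloor\ln(r_{q+1}/r_q)/\ln(2A)\rfloor$ times. Because $A\to\infty$, this gives
$$M(r_{q+1})\ge N^{\left(\frac{\alpha_q}{q(q+1)}-o(1)\right)N}M(r_q).$$

At $r=r_{Q+1}$, (13) and $\deg p\le K$ give $2M(r)\le M(2Ar)\le M(r)+K\ln(2A)$. Combining these estimates with (1),
$$K\ln(2A)\ge M(r_{Q+1})\ge N^{\left(\kappa_\ell-\frac1{Q+2}-o(1)\right)N}\ln\frac1\varepsilon .$$
For $Q>1/\eta$, this proves the lower bound with $c=\beta^2/500$. An exact algorithm has every accuracy $\varepsilon>0$, so it must have $K\ge2^{h^2}$.

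*Secondly, we enclose the spectra in one region and estimate its Green function.* Fix a small $\gamma>0$ with $\theta_Q+2\gamma<\pi/2$. Let
$$E=\{re^{\mathrm i\phi}:\ \rho_\ell/2\le r\le3,\ |\phi|\le\vartheta(r)\}.$$
Here $\vartheta(r)=\theta_q+2\gamma$ for $\rho_q/2\le r<\rho_{q+1}/2$ and $\ell\le q\le Q$, and $\vartheta(r)=\pi/2$ for $r\ge\rho_{Q+1}/2$. The boundary $\partial E$ is a piecewise smooth Jordan curve whose length is bounded independently of $N$.

Every nonzero eigenvalue of $W$ satisfies $\operatorname{Re}\lambda\ge|\lambda|^2/2\ge\rho_1^2/2$. Together with Lemma 2, this shows that for each graph of the class considered, all nonzero eigenvalues lie in $E$ at distance at least $N^{-3N}$ from $\partial E$. The eigenvalue $0$ lies outside $E$, at least as far from $\partial E$.

Let $\Phi$ map the exterior of $E$ conformally onto $|w|>1$, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. It extends continuously to $\partial E$. The function $g=\ln|\Phi|$ is positive and harmonic outside $E$. Since $E\subset\{|z|\le3\}$, we have $g(-6)\ge\ln2$. Put
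$$\sigma(r)=\Big|\frac{\mathrm d\ln g(-r)}{\mathrm d\ln r}\Big|.$$
The open left half-plane avoids $E$, so $\sigma(r)\le1$ for all $r>0$.

A better bound holds when $N\rho_q\le r\le\rho_{q+1}/N$ and $\ell\le q\le Q$. Put $\alpha'_q=\pi/(2\pi-2\theta_q-4\gamma)$. The map
$$w\mapsto-r\Big(\frac{1+w}{1-w}\Big)^{1/\alpha'_q}$$
sends the disc $|w|<1-\gamma$ to points $z$ with $|\arg z|>\theta_q+2\gamma$ and with $|z|/r$ between two positive constants. For large $N$ these points avoid $E$. The gradient estimate at $w=0$ gives $\sigma(r)\le\alpha'_q/(1-\gamma)$.

The remaining radii in $[\rho_\ell/8,6]$ have logarithmic length $N\ln N/(Q+1)+O(N)$. Also, Harnack's inequality on $|z|<\rho_\ell/2$ gives $g(0)\ge\frac35g(-\rho_\ell/8)$. Integration yields
$$\ln\frac1{g(0)}\le\Big[\sum_{q=\ell}^Q\frac{\alpha'_q}{(1-\gamma)q(q+1)}+\frac1{Q+1}\Big]N\ln N+O(N).$$
Taking $Q$ large and then $\gamma$ small, we obtain
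$$g(0)\ge N^{-(\kappa_\ell+\eta/2)N}.\tag{14}$$

*Finally, we construct the polynomial.* We use Faber polynomials, as in semi-iterative methods for linear systems [20]. Let $F_K$ be the polynomial part of $\Phi^K$ at infinity. It has degree $K$, and it is real because $E$ is symmetric about the real axis. Since $\Phi^K-F_K=O(1/z)$, the residue theorem gives
$$F_K(W)=\frac1{2\pi\mathrm i}\oint_{|z|=4}\Phi(z)^K(zI-W)^{-1}\,\mathrm dz=\Phi(0)^K\mathbf 1\xi^T+R_K,\tag{15}$$
where $R_K$ is the same integral over $\partial E$.

On $\partial E$ we have $|\Phi|=1$ and $|\det(zI-W)|\ge N^{-3N^2}$, and all cofactors of $zI-W$ have modulus at most $5^N$. Hence $\|R_K\|_\infty\le e^{N^3}$ for every $K$.

Applying (15) to $\mathbf 1$ gives $|F_K(0)|\ge e^{Kg(0)}-e^{N^3}$. Applying it to $y-y_1\mathbf 1$ gives $\operatorname{osc}(F_K(W)y)\le2e^{N^3}\operatorname{osc}y$. Therefore $p=F_K/F_K(0)$ satisfies (4) for
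$$K=\big\lceil\big(N^3+\ln(5/\varepsilon)\big)/g(0)\big\rceil .$$
By (14), $K\le N^{(\kappa_\ell+\eta)N}\ln(1/\varepsilon)$.

For exact consensus, let $p(\lambda)$ be the product of the factors $1-\lambda/\mu$ over all rooted graphs and all nonzero eigenvalues $\mu$ of their matrices $W$, counted with multiplicity. This polynomial is real and has degree at most $(N-1)2^{N(N-1)}\le2^{N^2}$. The Cayley–Hamilton theorem gives $Wp(W)=0$ for every rooted graph. So $p(W)y$ is constant, and (4) holds with $\varepsilon=0$. ∎

**Remark 1.** On rooted graphs, the smallest nonzero eigenvalue of $W$ can have modulus $N^{-(1+o(1))N}$. A square-root acceleration as in [7,8] would give the exponent $1/2$. Theorem 1 shows that no admissible algorithm achieves it, whatever its memory and gains. The obstruction is the rotating modes with $q\ge3$.

**Remark 2.** Differentiability cannot be dropped. An input of the form (2) can move $(\hat x_i,v_i)$ to any target in one interval. Let each agent take the coordinatewise maximum over itself and its neighbors $N-1$ times, and then the minimum $N-1$ times, in the spirit of [21]. After the first phase the roots hold the smallest values, and the second phase spreads them. Exact consensus on rooted graphs thus takes at most $2N-2$ samples with a piecewise linear rule, against $2^{\Theta(N^2)}$ with an admissible one. Rules that identify a minimal polynomial from data [22] are also outside Definition 1, as are rules that use labels or the number of agents observing a given agent.

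**Remark 3.** Unlike (2), the correction (3) depends on $N$ and $\varepsilon$. Its coefficients may be very large, and no robustness to noise is claimed.

## 4. Sample complexity under directed periodically switching topologies

The correction (3) relies on the same graph being present at every sample. We now let the graph change.

**Assumption 1.** The graph at each sampling instant is rooted. The sequence of graphs is periodic, and its period is arbitrary and unknown.

Let $K_{\rm sw}(N,\varepsilon)$ be the least number of samples with which one admissible algorithm has accuracy $\varepsilon$ on all such sequences. The switching model of [1] asks only for a joint spanning tree, so the lower bound below applies to it as well.

**Lemma 6** ([9], Lemma 6 and the proof of Corollary 3). If $\Pi$ is a product of the matrices $P$ of $N-1$ rooted graphs, then $\operatorname{osc}(\Pi y)\le(1-N^{1-N})\operatorname{osc}y$ for all $y\in\mathbb R^N$.

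**Theorem 2.** For integers $d\ge2$ and $N\ge2d+2$, and for $0<\varepsilon\le1/2$,
$$\tfrac13d^{\,N-2d-1}\ln\frac1\varepsilon\le K_{\rm sw}(N,\varepsilon)\le N^N\ln\frac2\varepsilon+N .$$
The upper bound is achieved by (2). Hence $K_{\rm sw}(N,\varepsilon)=N^{(1+o(1))N}\ln(1/\varepsilon)$, uniformly in $\varepsilon$. For $N\ge6$, no admissible algorithm with finitely many samples reaches exact consensus on all sequences satisfying Assumption 1.

**Proof:** For the upper bound, apply Lemma 6 to $\lceil N^{N-1}\ln(2/\varepsilon)\rceil$ blocks of $N-1$ steps of (2). The resulting product contracts $\operatorname{osc}$ by the factor $\varepsilon/2$, which suffices as in (4).

For the lower bound, put $m=N-2d-1$ and $\delta=d^{-m}\le1/2$. Take a complete graph $H$ on $d$ nodes, a complete graph $H'$ on $d+1$ nodes, and further nodes $c_1,\dots,c_m$. Let $c_{m+1}$ be a node of $H'$. For $k\le m$, the node $c_k$ points to $c_{k+1}$ and to $d-1$ nodes of $H$. In the graph $\mathcal G^0$, each node of $H$ also points to $c_1$. In $\mathcal G^1$, it points to $c_{m+1}$ instead. Both graphs are rooted and $d$-regular.

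Let $y$ equal $0$ on $H$, $1$ on $H'$, and $d^{k-m-1}$ at $c_k$. The two Laplacians satisfy
$$\mathcal L^0y=-\delta\mathbf 1_H,\qquad\mathcal L^1y=-\mathbf 1_H.\tag{16}$$
Put $\nu_0=1/(1-\delta)$ and $\nu_1=-\delta/(1-\delta)$. Then $\nu_0+\nu_1=1$, and $\bar{\mathcal L}=\nu_0\mathcal L^0+\nu_1\mathcal L^1$ annihilates $y$.

Every word $s\in\{0,1\}^K$ begins a periodic sequence, so its matrix $J_s$ satisfies (8). Each instant contributes at most one factor to each term of $J_s$. Therefore
$$\sum_s\Big(\prod_k\nu_{s_k}\Big)J_sy=\sum_Sc_S\bar{\mathcal L}^{|S|}y=y .$$
Taking oscillations gives
$$1\le\varepsilon\,(|\nu_0|+|\nu_1|)^K=\varepsilon\Big(\frac{1+\delta}{1-\delta}\Big)^K\le\varepsilon e^{3\delta K}.$$
This proves the lower bound and excludes $\varepsilon=0$. The choice $d=\lfloor N/\ln N\rfloor$ gives the asymptotic formula. ∎

**Remark 4.** The unmodified algorithm (2) is already slow on the fixed graph $\mathcal G^0$. By (16), $\|P^Ky-y\|_\infty\le K\delta/(d+1)$, and the values on $H'$ never change. Halving the disagreement therefore takes at least $(d+1)d^{\,N-2d-1}/2$ samples. With Theorem 2, this shows that the exponent of (2) on fixed rooted graphs is exactly $1$, against the optimum $7/12$. A loss of acceleration under switching is also known in decentralized optimization, where it is expressed through the condition number of the network [23].

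## 5. An example

Theorem 1 is asymptotic, but the bounds of Section 4 can be evaluated for small networks. Take $N=20$ and $d=4$, so that $m=11$. Start the agents at rest at the positions $y$ in (16).

On $\mathcal G^0$, algorithm (2) needs at least $5\cdot4^{11}/2=10{,}485{,}760$ samples to halve the disagreement. With the schedule $t_k-t_{k-1}=6T_s/(\pi k)^2$ and the value $T_s=20$ used in [1], the sampling interval has by then fallen below $1.2\times10^{-13}$. If the topology may switch between $\mathcal G^0$ and $\mathcal G^1$ with an arbitrary period, every admissible algorithm with accuracy $1/2$ needs at least $4^{11}(\ln2)/3>9.6\times10^5$ samples.

## 6. Conclusion

The worst-case sampling cost of agreement at a pre-assigned time has been determined for anonymous differentiable algorithms on unknown directed graphs. A fixed accuracy costs $N^{(\kappa+o(1))N}$ samples. The exponent $\kappa$ is $1/3$ for strongly connected graphs, $7/12$ for rooted graphs, and $1$ for rooted graphs that switch with an arbitrary period. Exact consensus costs $2^{\Theta(N^2)}$ samples in the first two cases. In the third, finitely many samples do not suffice once $N\ge6$. The constant in the exponent for exact consensus, and the corresponding costs for labeled agents, are left open.
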